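# A Short Proof of the Resilience Bound for Tree-Like Dynamical Networks with Cascading Failures

Claude

*Autonomous unpublished manuscript*

## I. Overview

When the links of a flow network can store only a bounded amount of mass, a local loss of capacity may spill back and shut down the whole network. Como, Savla, Acemoglu, Dahleh and Frazzoli [1] describe this effect by a switched system of differential equations, extending their work on unbounded densities [3], [4]. Their main theorem concerns tree-like networks under locally responsive routing, started at an equilibrium. It bounds the margin of resilience by a number $d_0$ computed through a backward recursion. We give a short, self-contained proof of this bound for every positive inflow. At zero inflow the bound is false for a trivial reason, explained in Section III(b).

In [1], the recursion is interpreted as the price of a cascade of failures. Our proof does not trace that cascade. We read a single cut off the recursion, scale the flow functions on it by an explicit formula, and estimate one time average per node. Only conservation of mass and monotonicity are needed. We use no convergence result for trajectories, no comparison theorem for switched systems, and no information on the order or timing of failures.

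Several ingredients come from earlier work. The recursion and its adversarial interpretation are from [1], and our all-or-nothing argument at each node is a local form of the dichotomy in [1, Proposition 1]. Scaling the flow functions across a cut is used in [3] to bound the weak resilience. Lemma 1 below is a case of the comparison principle for cooperative systems [7]. We prove it directly, by a one-sided version of the $\ell_1$ argument of [3], [5]. A related recursion, for a different model in discrete time, is studied in [6].

The extended abstract [1] contains no proof. We have not been able to consult the full text of the conference paper [2] of the same title, so we cannot offer a line-by-line comparison with it or exclude overlap.

## II. Model formulation

We recall the model of [1]. The topology $(\mathcal V,\mathcal E)$ is a finite acyclic directed multigraph on $\mathcal V=\{0,\dots,n\}$, in which each node lies on a path from the origin $0$ to the destination $n$. A link $e$ has tail $\sigma(e)$ and head $\tau(e)>\sigma(e)$. The links leaving and entering $v$ form the sets $\mathcal E_v^+$ and $\mathcal E_v^-$. The topology is *tree-like* if each node other than $n$ is reached from the origin by only one path. In that case, each node $0<v<n$ has exactly one incoming link.

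Link $e$ has density $\rho_e\in[0,\rho_e^{\max}]$, and is *saturated* if $\rho_e=\rho_e^{\max}$. It carries the flow $f_e=\mu_e(\rho_e)$. The flow function $\mu_e$ is continuously differentiable and strictly increasing on $[0,\rho_e^{\max})$, and vanishes at $0$ and at $\rho_e^{\max}$. Both $\rho_e^{\max}$ and the flow capacity $f_e^{\max}:=\sup\mu_e$ are finite.

A node $v<n$ splits its inflow according to a probability vector $G^v(\rho^v)$, where $\rho^v$ lists the densities on $\mathcal E_v^+$. The routing is *locally responsive*. This means that $G^v$ is continuously differentiable on $\prod_{e\in\mathcal E_v^+}[0,\rho_e^{\max})$ and has two properties.

- **(R1)** If the densities on a proper subset of $\mathcal E_v^+$ tend to saturation while the others tend to unsaturated values, then $G^v$ converges. The limit is a probability vector that vanishes on that subset and is a continuously differentiable function of the other densities.
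- **(R2)** $\partial G^v_j/\partial\rho_e\ge0$ for all distinct $j,e\in\mathcal E_v^+$.

Through (R1), $G^v$ is defined whenever some link of $\mathcal E_v^+$ is unsaturated. On this whole domain,

$$
a\le z\ \text{ and }\ a_j=z_j\quad\Longrightarrow\quad G^v_j(a)\le G^v_j(z). \tag{1}
$$

To see this, integrate (R2) along the segment from $ra$ to $rz$ and let $r\uparrow1$.

A node $v<n$ has *failed* if all its outgoing links are saturated. Put $\chi_v=0$ in that case and $\chi_v=1$ otherwise. The destination never fails, so $\chi_n=1$. The inflow at the origin is a constant $\lambda_0$, and the inflow at $v>0$ is $\lambda_v=\sum_{e\in\mathcal E_v^-}f_e$. The dynamics are

$$
\dot\rho_e=\chi_v\lambda_vG^v_e(\rho^v)-\chi_{\tau(e)}f_e,\qquad e\in\mathcal E_v^+, \tag{2}
$$

where the first term is zero if $v$ has failed. Trajectories are locally absolutely continuous and satisfy (2) almost everywhere. As in [1], they exist for all $t\ge0$, and a saturated link stays saturated.

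Summing (2) over $\mathcal E_v^+$ gives the mass balance

$$
\frac{\mathrm d}{\mathrm dt}\sum_{e\in\mathcal E_v^+}\rho_e=\chi_v\lambda_v-\sum_{e\in\mathcal E_v^+}\chi_{\tau(e)}f_e. \tag{3}
$$

Summing (3) over $v<n$ shows that the total mass has derivative $\chi_0\lambda_0-\lambda_n$. Hence

$$
\int_0^t\lambda_n\le\sum_{e\in\mathcal E}\rho_e(0)+\lambda_0\int_0^t\chi_0. \tag{4}
$$

The network is *transferring* if $\frac1t\int_0^t\lambda_n\to\lambda_0$ as $t\to\infty$. An *admissible perturbation* replaces each $\mu_e$ by a flow function $\tilde\mu_e\le\mu_e$ of the same kind, leaving the routing unchanged. Its *magnitude* is $\sum_e\sup(\mu_e-\tilde\mu_e)$. The *margin of resilience* $\gamma(\rho^\circ)$ is the infimum of the magnitudes of the admissible perturbations under which the network started at $\rho^\circ$ is not transferring.

## III. Results

Let $\rho^\circ$ be an equilibrium of the unperturbed network, with link flows $f_e^\circ=\mu_e(\rho_e^\circ)$ and node inflows $\lambda_v^\circ$. Thus $\lambda_0^\circ=\lambda_0$ and

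$$
\lambda_v^\circ\,G^v_e\big((\rho^\circ)^v\big)=f_e^\circ,\qquad v<n,\ e\in\mathcal E_v^+. \tag{5}
$$

In particular, $\lambda_v^\circ=\sum_{e\in\mathcal E_v^+}f_e^\circ$ for $v<n$. The recursion of [1] sets $d_n=+\infty$ and, for $v=n-1,\dots,0$,

$$
d_v=\min\Big\{\sum_{e\in\mathcal E_v^+}\min\{x_e,d_{\tau(e)}\}\ :\ 0\le x_e\le f_e^{\max},\ \sum_{e\in\mathcal E_v^+}(f_e^{\max}-x_e)\le\lambda_v^\circ\Big\}. \tag{6}
$$

Each minimum is finite, and is attained by compactness.

**Theorem 1** (Upper bound on the margin of resilience [1]). *Let the topology be tree-like, the routing locally responsive, and $\lambda_0>0$. Then every equilibrium $\rho^\circ$ satisfies*

$$
\gamma(\rho^\circ)\le d_0.
$$

**(a)** We first prove the theorem. From now on, $\rho$, $f$, $\lambda_v$ and $\chi_v$ refer to a perturbed network started at $\rho^\circ$, so that $f_e=\tilde\mu_e(\rho_e)$. Call a node $v<n$ *supplied* if $\lambda_v(t)\ge\lambda_v^\circ$ for all $t\ge0$.

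**Lemma 1.** *Under any admissible perturbation, if $v$ is supplied, then $\rho_e(t)\ge\rho_e^\circ$ for all $e\in\mathcal E_v^+$ and $t\ge0$.*

*Proof.* The deficit $D(t)=\sum_{e\in\mathcal E_v^+}\max\{\rho_e^\circ-\rho_e(t),0\}$ is locally absolutely continuous, and $D(0)=0$. For almost every $t$,

$$
\dot D=-\sum_{e\in\mathcal J}\dot\rho_e,\qquad \mathcal J:=\{e\in\mathcal E_v^+:\rho_e(t)<\rho_e^\circ\}.
$$

It suffices to show that $\dot D\le0$ when $\mathcal J\neq\emptyset$.

The links of $\mathcal J$ are unsaturated at time $t$, hence also at time $0$. So $\chi_v(t)=1$, and $G^v$ is defined at $a=(\rho^\circ)^v$, at $b=\rho^v(t)$, and at their componentwise maximum $z$. Since $z$ agrees with $a$ on $\mathcal J$ and with $b$ elsewhere, (1) gives

$$
\sum_{e\in\mathcal J}G^v_e(a)\le\sum_{e\in\mathcal J}G^v_e(z)=1-\sum_{e\notin\mathcal J}G^v_e(z)\le1-\sum_{e\notin\mathcal J}G^v_e(b)=\sum_{e\in\mathcal J}G^v_e(b).
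$$

As $v$ is supplied, (5) shows that the total inflow to $\mathcal J$ is at least $\sum_{e\in\mathcal J}f_e^\circ$. The outflow of each $e\in\mathcal J$ is at most $\tilde\mu_e(b_e)\le\mu_e(b_e)\le f_e^\circ$. Hence $\dot D\le0$. ∎

*Proof of Theorem 1.*

*The cut.* Fix a minimizer in (6) at each node. This assigns a number $x_e$ to every link. Call $e$ *spared* if $x_e>d_{\tau(e)}$. Let $\mathcal U$ consist of the origin and the nodes reachable from it along spared links. Since $d_n=+\infty$, we have $n\notin\mathcal U$. Let $\mathcal E_{\mathcal U}^+$ be the set of links from $\mathcal U$ to its complement.

By tree-likeness, each node of $\mathcal U\setminus\{0\}$ has exactly one incoming link, and a link with tail in $\mathcal U$ is spared exactly when its head is in $\mathcal U$. Summing (6) over $v\in\mathcal U$ and cancelling the terms $d_v$ with $v\ne0$ therefore gives

$$
d_0=\sum_{e\in\mathcal E_{\mathcal U}^+}x_e. \tag{7}
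$$

*The perturbation.* Let $m=|\mathcal E|$ and $0<s<\min\{1/m,\ \lambda_0,\ \min_ef_e^{\max}\}$. For $e\in\mathcal E_{\mathcal U}^+$, put

$$
\tilde\mu_e=\frac{y_e}{f_e^{\max}}\,\mu_e,\qquad y_e=(1-ms)(f_e^{\max}-x_e)+s^{n+1}, \tag{8}
$$

and leave all other links unchanged. This is admissible because $0<y_e\le(1-s)f_e^{\max}+s^2\le f_e^{\max}$. By (7), the magnitude $\sum_{e\in\mathcal E_{\mathcal U}^+}(f_e^{\max}-y_e)$ tends to $d_0$ as $s\downarrow0$. It remains to show that, for each such $s$, the perturbed network is not transferring.

*The estimate.* For a bounded measurable function $h$, write $\langle h\rangle=\limsup_{t\to\infty}\frac1t\int_0^th$. Put $\theta_v=\langle\chi_v\lambda_v\rangle$. We claim that

$$
\theta_v\le s^{v+1}\qquad\text{for every supplied }v\in\mathcal U. \tag{9}
$$

We use downward induction. Let $v\in\mathcal U$ be supplied, and assume (9) for all larger supplied nodes of $\mathcal U$, if there are any. Then every $e\in\mathcal E_v^+$ satisfies

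$$
\langle\chi_{\tau(e)}f_e\rangle\le(1-ms)(f_e^{\max}-x_e)+s^{v+2}. \tag{10}
$$

Indeed, there are three possibilities.

- If $e\in\mathcal E_{\mathcal U}^+$, then $f_e\le y_e$ and $s^{n+1}\le s^{v+2}$.
- If $e$ saturates at some time, the left side of (10) is zero.
- Otherwise, $e$ is unperturbed, never saturates, and is the only link into a node $w\in\mathcal U$ with $w>v$. Lemma 1 gives $\lambda_w=f_e\ge f_e^\circ=\lambda_w^\circ$ at all times. So $w$ is supplied, and the left side of (10) is $\theta_w\le s^{w+1}\le s^{v+2}$.

Densities are bounded, so averaging (3) gives $\theta_v\le\sum_{e\in\mathcal E_v^+}\langle\chi_{\tau(e)}f_e\rangle$. With (10) and the constraint in (6), this yields

$$
\theta_v\le(1-ms)\lambda_v^\circ+ms^{v+2}.
$$

If $v$ ever fails, then $\theta_v=0$. If it never fails, then $\lambda_v^\circ\le\theta_v$ because $v$ is supplied, and the last display gives $ms\,\theta_v\le ms^{v+2}$. In both cases (9) holds.

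The origin is supplied, so $\lambda_0\langle\chi_0\rangle=\theta_0\le s<\lambda_0$. It therefore fails in finite time. By (4), $\int_0^\infty\lambda_n$ is finite. The average outflow tends to $0\ne\lambda_0$, and the network is not transferring. ∎

**(b)** We now comment on the hypotheses and illustrate the construction.

The condition $\lambda_0>0$ is not written in [1], but it is necessary. If $\lambda_0=0$, then (4) shows that every perturbed network is transferring. The margin is then $+\infty$, while $d_0$ is finite. No positivity is assumed for the equilibrium flows on individual links.

The two small terms in (8) have different roles. The factor $1-ms$ creates an overload. The term $s^{n+1}$ keeps $\tilde\mu_e$ strictly increasing when $x_e=f_e^{\max}$, as admissibility requires.

Consider the four-link example of [1]. The links are $e_1=(0,2)$, $e_2=(0,1)$, and two parallel links $e_3,e_4$ from $1$ to $2$, with

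$$
f^{\max}=\big(3,\tfrac32,\tfrac34,\tfrac34\big),\qquad f^\circ=\big(1,1,\tfrac12,\tfrac12\big).
$$

The minima in (6) are attained at $x=(1,\frac32,\frac14,\frac14)$, giving $d_1=\frac12$ and $d_0=\frac32$. Only $e_2$ is spared, so $\mathcal U=\{0,1\}$. Formula (8) lowers the capacities of $e_1,e_3,e_4$ to just below $2,\frac12,\frac12$.

This topology also shows why averages are easier to handle than successive failures. Take all density capacities equal to $1$, and let $G^0_e$ be proportional to $1-\rho_e$. After node $1$ fails, and until the origin does,

$$
\dot\rho_{e_2}=\lambda_0\,\frac{1-\rho_{e_2}}{2-\rho_{e_1}-\rho_{e_2}}.
$$

While $\rho_{e_1}$ stays bounded away from $1$, the gap $1-\rho_{e_2}$ decays at most exponentially and cannot close in finite time. Thus the failure of a node does not by itself force its incoming link to saturate. Estimate (10) holds whether or not that link saturates.

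## IV. Conclusion

We proved the bound $\gamma(\rho^\circ)\le d_0$ of [1] for tree-like networks with locally responsive routing and positive inflow, started at an equilibrium. The perturbation is explicit and supported on one cut, and it depends on the routing only through the equilibrium flow. Tree-likeness enters in the cancellation leading to (7), and in passing the property of being supplied from a node to its successor. An extension to general acyclic topologies would have to replace these two steps.
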